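# THE LEAST HARMFUL NOISE FOR SURVIVAL FUNCTION DECONVOLUTION ON THE NONNEGATIVE REAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ copies of $Z=X+Y$, where $X$ and $Y$ are independent and nonnegative and $Y$ has a known square-integrable density $g$. We ask how small the minimax integrated squared risk for the survival function of $X$ can be when $g$ is as favourable as possible. Let $g$, which may depend on $n$, range over a ball of radius $\delta$ in a suitably weighted $\mathbb L^2$ space; a $\chi^2$ ball around the exponential density is an example. We prove that the smallest minimax risk on a Laguerre–Sobolev ball of index $\beta>1$ is asymptotic to $(\log n)^2/(4\pi^2\beta^2\delta^2n)$. The formula holds with $\beta=1$ when only the mean of $X$ is bounded, and linear estimators then lose a factor of exactly 4. For a fixed noise in the weighted space, an integral test describes the attainable rates, and arbitrarily small continuous perturbations of a Gamma density of integer shape attain them. The weight cannot be dropped: some smooth square-integrable noise allows the rate $1/n$. The lower bounds require no decay rate or regularity of the characteristic function of the noise.

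**Keywords.** Deconvolution. Survival function. Minimax lower bound. Exact constant. Laguerre–Sobolev space. Choice of the noise.

**AMS Subject Classification:** 62G05, 62C20, 62N02.

## 1. Introduction

### 1.1. Model

Consider the observations
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n, \tag{1}$$
where all the variables on the right are independent and nonnegative. The $X_i$ have unknown survival function $S$, and the $Y_i$ have known density $g\in\mathbb L^2(\mathbb R^+)$. The loss is the squared distance in $\mathbb L^2(\mathbb R^+)$.

Mabon (2016) estimates $S$ in this model by projection on the Laguerre basis. On a Laguerre–Sobolev ball of index $\beta=s+1$, and for a noise of order $r$ such as a Gamma law of shape $r$, her Proposition 3.8 bounds the risk by $Cn^{-\beta/(\beta+2r)}$. Her general bound, Proposition 3.3, covers every square-integrable $g$ as soon as $\mathbb E Z_1<\infty$. No lower bound is given.

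We determine how far such bounds can be improved when both the estimator and the noise are chosen optimally. The question also arises when noise is added on purpose, to mask individual lifetimes while keeping their distribution accessible. Write $R_n(g)$ for the minimax risk on a Laguerre–Sobolev ball of index $\beta>1$ and any radius. A particular case of our main theorem reads
$$\inf\Big\{R_n(g):\ \int_0^\infty\big(g(y)-e^{-y}\big)^2e^y\,dy\le\delta^2\Big\}\ \sim\ \frac{(\log n)^2}{4\pi^2\beta^2\delta^2\,n}. \tag{2}$$

### 1.2. Bibliographical context

Work on the deconvolution of distribution functions usually prescribes the decay of the characteristic function $g^*$. For symmetric noise with finite mean and $g^*>0$, Hall and Lahiri (2008) obtain an integrated risk of order $1/n$ under the condition
$$\int_1^\infty \frac{d\xi}{\xi^2|g^*(\xi)|^2}<\infty. \tag{3}$$
They prove that (3) is necessary under further assumptions, which include the eventual monotonicity of $g^*$. They also obtain the upper bound $\log n/n$ when $g^*$ decays like $|\xi|^{-1/2}$. Neither of these upper bounds applies to a square-integrable $g$.

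Dattner et al. (2011) treat the pointwise risk, and Söhl and Trabs (2012) prove a uniform central limit theorem in the parametric regime. Dedecker et al. (2015) give integrated lower bounds when $g^*$ and its first two derivatives decay polynomially. On the half-line, Comte and Genon-Catalot (2018) refine variance bounds for Laguerre estimators. We know of no earlier result that optimizes the minimax risk of Model (1) over the noise.

The closest results come from differential privacy. Henzinger et al. (2023) show that the best Gaussian matrix mechanism for the partial sums of a stream of length $N$ has mean squared error $(\log N)^2/\pi^2$ to first order, in units of the noise variance. Their lower bound is the nuclear norm bound of Li and Miklau (2013), and their mechanism uses a square root of the summation matrix, as in Fichtenberger et al. (2023). Liu et al. (2026) obtain the order $(\log n)^2/n$ for locally private estimation of a distribution function with a smooth positive density on $[0,1]$. They combine the van Trees inequality with a bound on the total Fisher information; see also Barnes et al. (2020).

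We borrow these ideas, but the results do not transfer. A nonnegative additive noise is never locally private in the pure sense, because the support of $x+Y$ moves with $x$. Moreover, our channel must be a convolution with a probability density, and the variance of the observations depends on that density.

### 1.3. General strategy

The Cauchy–Schwarz inequality gives
$$(\log T)^2\le\int_1^T|g^*(\xi)|^2d\xi\ \int_1^T\frac{d\xi}{\xi^2|g^*(\xi)|^2}.$$
Thus (3) fails for every $g\in\mathbb L^2$, and the usual variance bound for Fourier inversion up to frequency $T$ is at least of order $(\log T)^2/n$. This does not by itself give a minimax lower bound. Indeed, Theorem 4.2 shows that the conclusion it suggests is false in general.

To obtain a lower bound we perturb a log-convex density. Since $Y\ge0$, log-convexity lets us bound the trace of the Fisher information by a weighted $\mathbb L^2$ norm of $g$, with no loss in the constant.

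For the upper bound we add to the noise a small smoothed Gamma component of shape $1/2$. Its energy is spread evenly over the octaves below $T\approx n^{1/(2\beta)}$. A vanishing share of the energy is kept for the frequencies between $T$ and $n$, which we treat by pointwise thresholding.

### 1.4. Outline of the paper

Section 2 defines the classes and the estimators. Section 3 gives the exact risk for the best noise. Section 4 deals with a noise that does not depend on $n$. Section 5 lists remaining questions, and Section 6 contains the proofs.

## 2. Statistical model and estimation procedure

### 2.1. Notations

We write $u^*(\xi)=\int e^{i\xi x}u(x)\,dx$ and denote convolution by $\star$. The norms of $\mathbb L^2(\mathbb R)$ and $\mathbb L^2(\mathbb R^+)$ are $\|\cdot\|$ and $\|\cdot\|_+$. Densities vanish on $(-\infty,0)$, while $S(x)=\mathbb P(X>x)$ equals 1 there. We put $S_+=S\mathbf 1_{\mathbb R^+}$ and $e_\mu(y)=\mu e^{-\mu y}\mathbf 1_{y\ge0}$. Constants $c,C>0$ may change from line to line and never depend on $n$.

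The Laguerre functions $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, $k\ge0$, form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$. We set
$$b_k(u)=\int_0^\infty u\varphi_k,\qquad |u|_\beta^2=\sum_{k\ge0}k^\beta b_k(u)^2.$$
We use three classical identities (Abramowitz and Stegun, 1964, Chapter 22). With $D=d/dx$,
$$\int_0^\infty e^{-zx}\varphi_k(x)\,dx=\sqrt2\,\frac{(z-1)^k}{(z+1)^{k+1}}\quad(\operatorname{Re}z\ge0), \tag{4}$$
$$-(x\varphi_k')'+x\varphi_k=(2k+1)\varphi_k, \tag{5}$$
$$\int_0^\infty x^j\,[(D+1)^j\varphi_k]\,[(D+1)^j\varphi_l]\,dx=2^jk(k-1)\cdots(k-j+1)\,\mathbf 1_{k=l}. \tag{6}$$

### 2.2. Classes of signals and of noise densities

For $\beta>1$ and $L>0$, let $\Sigma_\beta(L)$ be the set of survival functions with $S_+\in\mathbb L^2$ and $|S|_\beta^2\le L$. For $\beta=1$ we use a different convention:
$$\Sigma_1(L)=\{S:\ \mathbb EX\le L\}.$$
This last class imposes no smoothness and allows atoms.

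Given $\beta\ge1$ and $L$, the minimax risk is
$$R_n(g)=\inf_{\widehat S}\ \sup_{S\in\Sigma_\beta(L)}\mathbb E\|\widehat S-S\|_+^2 .$$
We write $R_n^{\rm lin}(g)$ when the infimum is restricted to linear estimators $n^{-1}\sum_i\Psi(Z_i)$, where $\Psi:\mathbb R^+\to\mathbb L^2(\mathbb R^+)$ is measurable and may depend on $n$. The Laguerre estimator with a deterministic dimension is linear.

The weight is built from a reference density.

**(A)** The density $f_0$ is positive, continuous and log-convex on $\mathbb R^+$, and its survival function $S_0$ belongs to $\Sigma_\beta(L')$ for some $L'<L$.

We define
$$w(y)=\frac{f_0(0)}{f_0(y)},\qquad\|u\|_w^2=\int_0^\infty u^2w,\qquad \mathcal G=\{g\text{ density on }\mathbb R^+:\ \|g\|_w<\infty\},$$
and $\mathcal G(g_0,\delta)=\{g\in\mathcal G:\|g-g_0\|_w\le\delta\}$.

**Lemma 2.1.** *Let $\beta\ge1$ and $L>0$.*

*a) $\mathbb EX$ is bounded on $\Sigma_\beta(L)$.*

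*b) Under (A), $w$ is nondecreasing, $1\le w(y)\le Ce^{Cy}$, and $f_0(x+y)\ge f_0(x)/w(y)$ for $x,y\ge0$.*

*c) If $\beta>1$ or $L>1$, then (A) holds for $f_0=e_1$, which gives $w(y)=e^y$.*

*d) For every $\gamma>(\beta+3)/2$, (A) holds for some $f_0$ with $w(y)\asymp(1+y)^\gamma$.*

With the weight in d), $\mathcal G$ contains every bounded density with a moment of order $\gamma$. For every weight, it contains all compactly supported square-integrable densities.

### 2.3. Estimators of the survival function

Let $S_Y$ and $S_Z$ be the survival functions of $Y$ and $Z$. Conditioning on $Y$ gives the identity of Mabon (2016, Lemma 2.1):
$$W:=S_Z-S_Y=g\star S_+ .$$
An unbiased estimator of $W$ is $\widehat W(z)=n^{-1}\sum_i\mathbf 1_{Z_i>z}-S_Y(z)$.

Fix an even Schwartz function $K$ with $\mathbf 1_{[-1/2,1/2]}\le K^*\le\mathbf 1_{[-1,1]}$. Put $K_T(x)=TK(Tx)$ and $S^{(T)}=K_T\star S$. If $g^*$ has no zero on $[-T,T]$, we define the linear estimator
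$$\widehat S^{(T)}(x)=K_T\star\mathbf 1_{(-\infty,0)}(x)+\frac1{2\pi}\int e^{-i\xi x}K^*(\xi/T)\frac{\widehat W^*(\xi)}{g^*(\xi)}\,d\xi .$$

**Proposition 2.2.** *Suppose that $T\ge1$, $\mathbb EZ<\infty$ and $g^*$ has no zero on $[-T,T]$. Then $\mathbb E\widehat S^{(T)}=S^{(T)}$,*
$$n\,\mathbb E\|\widehat S^{(T)}-S^{(T)}\|^2\le\frac{\mathbb EZ}{\min_{[0,1]}|g^*|^2}+\frac1\pi\int_1^T\frac{d\xi}{\xi^2|g^*(\xi)|^2}, \tag{7}$$
*and, with $C$ depending only on $K$,*
$$\|S-S^{(T)}\|_1+\|S-S^{(T)}\|^2\le C/T. \tag{8}$$

To reach the exact constant we add a soft thresholding correction (Donoho and Johnstone, 1994). With $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$, let
$$\widetilde S=\widehat S^{(T)}+\operatorname{soft}_t\big(\widehat S^{(n)}-\widehat S^{(T)}\big),\qquad t=\frac{(\log n)^4}{\sqrt n}. \tag{9}$$

## 3. Bounds on the $\mathbb L^2$ risk for the best noise

**Theorem 3.1.** *Let $\beta\ge1$ and $L>0$, and assume (A). For every $g_0\in\mathcal G$ and $\delta>0$,*
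$$\lim_{n\to\infty}\ \frac n{(\log n)^2}\ \inf_{g\in\mathcal G(g_0,\delta)}R_n(g)=\frac1{4\pi^2\beta^2\delta^2}.$$

The limit does not depend on the centre $g_0$, on $L$, or on the choice of $f_0$. Taking $f_0=g_0=e_1$ gives (2).

The noise used in the upper bound is explicit. After an arbitrarily small modification of $g_0$, it is
$$g_n=(1-\eta)g_0+\eta\,q\star\Big[\Big(1-\frac1{\log n}\Big)e_T+\frac{e_n}{\log n}\Big],\qquad q(y)=\sqrt{\frac{\lambda}{\pi y}}\,e^{-\lambda y}. \tag{10}$$
Here $\lambda$ is a constant, $\eta\asymp(\log n)^{-1/2}$, and $T=n^\alpha$ with $\alpha$ slightly above $1/(2\beta)$.

The next result shows that a nonlinear step such as (9) is necessary on $\Sigma_1(L)$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1 with $\beta=1$,*
$$\lim_{n\to\infty}\ \frac n{(\log n)^2}\ \inf_{g\in\mathcal G(g_0,\delta)}R^{\rm lin}_n(g)=\frac1{\pi^2\delta^2}.$$

**Remark 1.** For $\beta>1$, Proposition 3.3 of Mabon (2016) bounds the risk by $Lm^{-\beta}+\mathbb E[Z]\varrho^2(\mathbf G_m^{-1})/n$. Here $\varrho$ is the spectral norm and $\mathbf G_m$ is the matrix of convolution by $g$ on the first $m$ Laguerre coefficients. Take $u=m^{-1/2}\sum_{k<m}\varphi_k$. By (4), $|u^*|^2\le2/m$, so that $\|g\star u\|^2\le2\|g\|^2/m$ and
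$$\varrho^2(\mathbf G_m^{-1})\ge\frac m{2\|g\|^2}.$$
For each $g\in\mathbb L^2$, that bound is therefore at least of order $n^{-\beta/(\beta+1)}$, whatever $m$. The rates in Theorems 3.1 and 4.1 are smaller by a power of $n$.

## 4. Rates of convergence for a fixed noise

### 4.1. An integral test

A single noise must share its energy among all sample sizes. This has a cost, which can be described exactly.

**Theorem 4.1.** *Let $\beta\ge1$ and $L>0$, and assume (A). Let $\omega:\mathbb R^+\to[1,\infty)$ be nondecreasing.*

*a) For every $g\in\mathcal G$, $nR_n(g)/(\log n)^2\to\infty$.*

*b) There exists $g\in\mathcal G$ such that*
$$R_n(g)=O\Big(\frac{(\log n)^2\,\omega(\log n)}n\Big) \tag{11}$$
*if and only if $\int_1^\infty\frac{dt}{t\,\omega(t)}<\infty$.*

*c) Suppose that this integral is finite. Let $g_0$ be a Gamma density of integer shape, and let $\varepsilon>0$. Then (11) holds for a density $g$ that is continuous on $\mathbb R^+$ and satisfies $|g-g_0|\le\varepsilon g_0$. The estimator $\widehat S^{(n)}$ attains this bound.*

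For example, the rate $(\log n)^2(\log\log n)^\kappa/n$ is attainable with a fixed noise in $\mathcal G$ exactly when $\kappa>1$. By c), requiring the noise density to be bounded and continuous does not change the answer.

### 4.2. The weight cannot be dropped

**Theorem 4.2.** *Let $p\ge1$ and $0<\gamma<1$. There exists a $C^\infty$ density $g$ on $\mathbb R^+$ with*
$$\int_0^\infty(1+y)^\gamma g(y)^2\,dy<\infty,\qquad\mathbb EY^p<\infty,$$
*together with an unbiased estimator $\widehat S$, such that $\mathbb E\|\widehat S-S\|_+^2\le C\,\mathbb E[Z]/n$ for all $n$ and all laws of $X$ with finite mean.*

This noise violates (3). Its high frequencies are carried by narrow peaks far to the right. Since $X\ge0$, they can be read from the few large observations, and this reduces the variance.

## 5. Concluding remarks

Under a weighted square-integrability constraint on the noise, $(\log n)^2/n$ is the limit of survival function deconvolution, and Theorem 3.1 gives the constant. Two questions remain.

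The first is the critical weight. On $\Sigma_1(L)$, the lower bound of Theorem 4.1 a) holds whenever $\int(1+y)^\gamma g^2<\infty$ for some $\gamma>2$, and it can fail for $\gamma<1$. We have not settled the range $1\le\gamma\le2$.

The second concerns bounded noise. The densities (10) are not uniformly bounded in $n$, and we do not know the exact constant under an additional bound on $\|g\|_\infty$.

## 6. Proofs

### 6.1. Proof of results of Section 2

*Proof of Lemma 2.1.* a) Let $\beta>1$. By (4) and Parseval's identity, $\int_0^\infty e^{-zx}S(x)\,dx\le\sqrt2\sum_k|b_k(S)|$ for $z>0$. The sum is bounded on $\Sigma_\beta(L)$, because $|b_0(S)|\le\sqrt2$ and $\sum_{k\ge1} k^{-\beta}<\infty$. Now let $z\downarrow0$.

b) The convex function $\log f_0$ is nonincreasing, since $f_0$ is integrable. Convexity also gives $f_0(x+y)f_0(0)\ge f_0(x)f_0(y)$. Hence $w(x+y)\le w(x)w(y)$, which implies the exponential bound.

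c) The function $e^{-x}=\varphi_0(x)/\sqrt2$ has seminorm 0 and integral 1.

d) Take $f_0=(1-\varepsilon)e_\mu+\varepsilon(\gamma-1)(1+x)^{-\gamma}$, which is log-convex as a sum of log-convex functions. For $\beta=1$, take $\mu$ large and $\varepsilon$ small. For $\beta>1$, take $\mu=1$. By (4),
$$|e^{-z\cdot}|_\beta\le C(1+z)^\beta z^{-(\beta+1)/2}\qquad(z>0).$$
Since $(1+x)^{1-\gamma}=\Gamma(\gamma-1)^{-1}\int_0^\infty e^{-zx}z^{\gamma-2}e^{-z}dz$, Minkowski's inequality gives $|(1+\cdot)^{1-\gamma}|_\beta<\infty$. So (A) holds for small $\varepsilon$. $\square$

*Proof of Proposition 2.2.* The formula for the mean follows from $W^*=g^*S_+^*$. For (7) we apply Plancherel's identity. On $|\xi|\le1$ we use
$$\mathbb E\|\widehat W-W\|^2=\frac1n\int S_Z(1-S_Z)\le\frac{\mathbb EZ}n. \tag{12}$$
On $|\xi|>1$ we use that $\widehat W^*(\xi)=\big(n^{-1}\sum_je^{i\xi Z_j}-g^*(\xi)\big)/(i\xi)$ has variance at most $1/(n\xi^2)$.

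Finally, $\|S(\cdot-x)-S\|_1=|x|$ gives $\|S-S^{(T)}\|_1\le\int|xK_T(x)|\,dx=C/T$. Since $|S-S^{(T)}|\le\|K\|_1$, (8) follows. $\square$

### 6.2. Lower bounds in Theorems 3.1 and 3.2

A *window* is a nonzero function $a\ge0$ in $C_c^\infty(0,\infty)$. It *fits* $g$ if $a\le g\star f_0$, which implies $\int a\le1$. Given a window, fix $\ell$ with $\operatorname{supp}a\subset(0,\ell)$. For $k\ge1$ put $\xi_k=\pi k/\ell$ and
$$s_k=\sqrt{2/\ell}\,\sin(\xi_k\cdot)\mathbf 1_{[0,\ell]},\qquad c_k=\sqrt{2/\ell}\,\cos(\xi_k\cdot)\mathbf 1_{[0,\ell]},\qquad v_k=\frac{as_k}{\xi_k}.$$
Both $(s_k)$ and $(c_k)$ are orthonormal systems. We have $v_k'=ac_k+a's_k/\xi_k$ and
$$\langle v_k,s_k\rangle=\frac1{\pi k}\int a(x)(1-\cos2\xi_kx)\,dx=\frac{\int a}{\pi k}+O(k^{-2}). \tag{13}$$
With $h_0=g\star f_0$, the Fisher information in the direction $v_k$ is
$$I_k(g)=\int_{h_0>0}\frac{(g\star v_k')^2}{h_0}.$$
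In this subsection constants may depend on $a,\ell,f_0,\beta,L$, but not on $g$.

**Lemma 6.1.** *Fix a window $a$ and $g_0\in\mathcal G$. There are finite numbers $r(k_0)$, tending to 0 as $k_0\to\infty$, such that for every $g\in\mathcal G$ fitted by $a$,*
$$\Big(\sum_{k>k_0}I_k(g)\Big)^{1/2}\le\|g-g_0\|_w+r(k_0).$$

*Proof.* Let $H(z)=\sup_{0\le x\le z}a(x)/w(z-x)$. For $u$ supported in $\mathbb R^+$ with $\|u\|_w<\infty$, put
$$J_k(u)=\int_{H>0}\frac{(u\star(ac_k))^2}H .$$
For fixed $z$ we have $u\star(ac_k)(z)=\langle u(z-\cdot)a,c_k\rangle$. Bessel's inequality and the bound $a(x)\le H(z)w(z-x)$ give
$$\sum_kJ_k(u)\le\int_0^\infty\!\!\int_0^zu(z-x)^2\,w(z-x)\,a(x)\,dx\,dz=\|u\|_w^2\int a. \tag{14}$$

Suppose that $a$ fits $g$. By Lemma 2.1 b), for $0\le x\le z$,
$$h_0(z)\ge\int_0^xg(y)f_0(z-y)\,dy\ge\frac{h_0(x)}{w(z-x)}\ge\frac{a(x)}{w(z-x)}.$$
Thus $h_0\ge H$. If $H(z)=0$, then $a$ vanishes on $[0,z]$, and so $g\star(ac_k)(z)=0$. Also $|a's_k|\le Cf_0$, whence $|g\star(a's_k)|\le Ch_0$. It follows that
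$$I_k(g)^{1/2}\le J_k(g-g_0)^{1/2}+J_k(g_0)^{1/2}+C/k .$$
We take $\ell^2$ norms over $k>k_0$ and apply (14) to $g-g_0$ and to $g_0$. $\square$

The next lemma is a multivariate van Trees inequality in the spirit of Gill and Levit (1995). The prior is a truncated Gaussian, which lets us use almost all frequencies up to $n^{1/(2\beta)}$ while keeping the density positive.

**Lemma 6.2.** *Fix a window $a$ and $0<\alpha<1/(2\beta)$, and let $\varepsilon=(1-2\alpha\beta)/4$. There exist $C$ and $n_0$ such that, for all $n\ge n_0$, all densities $g$ and all $\mathcal K\subset\{1,\dots,\lfloor n^\alpha\rfloor\}$,*
$$\Big(\sum_{k\in\mathcal K}\langle v_k,s_k\rangle\Big)^2\le nR_n(g)\Big[\frac1{1-n^{-\varepsilon}}\sum_{k\in\mathcal K}I_k(g)+Cn^{-\varepsilon}\Big].$$

*Proof.* • *The submodel.* Let $\mathcal Lu=-(xu')'+xu$, and fix an integer $p\ge\beta/2$. By (5) and integration by parts,
$$\sum_j(2j+1)^{2p}b_j(v_k)^2=\|\mathcal L^pv_k\|^2\le Ck^{4p-2}.$$
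Since $\|v_k\|^2\le Ck^{-2}$, Hölder's inequality yields $|v_k|_\beta\le Ck^{\beta-1}$.

For $\theta\in\mathbb R^{\mathcal K}$ put $v_\theta=\sum_k\theta_kv_k$ and $S_\theta=S_0+v_\theta$, and define the norm
$$N(\theta)=\|v_\theta'/f_0\|_\infty+|v_\theta|_\beta .$$
With $M=n^\alpha$, the function $N$ is Lipschitz with constant $CM^{\beta-1/2}$ for the Euclidean distance. Let $\rho=n^{-\varepsilon}$. If $N(\theta)\le\rho$, then $f_\theta=f_0-v_\theta'$ is a density lying between $(1-\rho)f_0$ and $(1+\rho)f_0$. Its survival function is $S_\theta$, which belongs to $\Sigma_\beta(L)$ for large $n$ by (A).

• *The prior.* Let $\nu$ be the density of independent centred Gaussian coordinates with variance $\tau^2=n^{\alpha-1+\varepsilon}$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $M$ is at most twice its maximum on a grid of $CM$ points. The usual bound on Gaussian maxima then gives
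$$\int N\nu\le C\tau\big(\sqrt{M\log n}+M^{\beta-1/2}\big)\le Cn^{-3\varepsilon/2}\sqrt{\log n}=o(\rho).$$
Define
$$\psi=\min\{1,(2-2N/\rho)_+\}\sqrt\nu,\qquad\Pi=\psi^2\Big/\int\psi^2 .$$
The function $\psi$ is Lipschitz and supported in $\{N\le\rho\}$. By Markov's inequality, $\int\psi^2\ge1/2$ for large $n$. Consequently
$$\int\frac{|\nabla\Pi|^2}\Pi\le8\int|\nabla\psi|^2\le C\Big(\frac{M^{2\beta-1}}{\rho^2}+\frac M{\tau^2}\Big)\le Cn^{1-\varepsilon}. \tag{15}$$

• *The inequality.* Let $p_\theta(\mathbf z)=\prod_i(g\star f_\theta)(z_i)$, and let $\widehat S$ have finite maximal risk. Integrating by parts in $\theta_k$, we get
$$\iint\langle\widehat S-S_\theta,s_k\rangle\,\partial_k(p_\theta\Pi)\,d\theta\,d\mathbf z=\langle v_k,s_k\rangle .$$
We sum over $\mathcal K$ and apply the Cauchy–Schwarz and Bessel inequalities. With expectations under the joint law of $(\theta,\mathbf Z)$,
$$\Big(\sum_{\mathcal K}\langle v_k,s_k\rangle\Big)^2\le\mathbb E\|\widehat S-S_\theta\|_+^2\ \sum_{\mathcal K}\mathbb E\big(\partial_k\log p_\theta+\partial_k\log\Pi\big)^2 .$$
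Given $\theta$, the score $\partial_k\log p_\theta$ is centred. Its variance is at most $nI_k(g)/(1-\rho)$, because $g\star f_\theta\ge(1-\rho)h_0$. Together with (15), this proves the lemma. $\square$

*Lower bound in Theorem 3.1.* Let $g_n\in\mathcal G(g_0,\delta)$ be arbitrary. It suffices to prove the bound along every subsequence on which $g_n$ converges weakly in $\mathbb L^2(w\,dy)$. The limit $g_\infty$ is a density, because $1/w\in\mathbb L^2(w\,dy)$.

The functions $f_0(x-\cdot)$, for $x$ in a compact interval, form a compact subset of $\mathbb L^2(\mathbb R)$. Hence $g_n\star f_0$ converges locally uniformly to the continuous density $g_\infty\star f_0$. Given $\sigma\in(0,1)$, choose a window with $\int a\ge1-\sigma$ and $a<g_\infty\star f_0$ on $\operatorname{supp}a$. It fits $g_n$ for large $n$.

Apply Lemmas 6.1 and 6.2 with $\mathcal K=\{k:k_0<k\le n^\alpha\}$. By (13),
$$\liminf\frac{nR_n(g_n)}{(\log n)^2}\ge\frac{(1-\sigma)^2\alpha^2}{\pi^2(\delta+r(k_0))^2}.$$
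Let $k_0\to\infty$, then $\sigma\to0$ and $\alpha\uparrow1/(2\beta)$. $\square$

*Lower bound in Theorem 3.2.* Let a linear estimator have maximal risk $R<\infty$ on $\Sigma_1(L)$. Its bias $B(P)=\mathbb E_P\Psi(Z)-S_P$ is affine in the law $P$ of $X$. Let $P_0$ have density $f_0$. For a small $c>0$, the law $(1-c)P_0+c\delta_x$ has mean at most $L$ for every $x\in[0,\ell]$, where $\delta_x$ is the Dirac mass. Hence $\|B(\delta_x)\|_+\le2\sqrt R/c$.

Put $\Psi_0=\Psi-\mathbb E_{P_0}\Psi(Z)$. The variance under $P_0$ is at most $R$, so $\int\|\Psi_0\|_+^2h_0\le nR$. Since $\int v_k'=0$ and $|v_k'|\le Cf_0$, Fubini's theorem gives
$$\int_0^\ell v_k'(x)B(\delta_x)\,dx=\int\Psi_0(z)\,(g\star v_k')(z)\,dz+v_k .$$
Take the scalar product with $s_k$ and sum over a finite set $\mathcal K$. The Cauchy–Schwarz and Bessel inequalities yield
$$\sum_{\mathcal K}\langle v_k,s_k\rangle\le\sqrt{nR}\,\Big[\Big(\sum_{\mathcal K}I_k(g)\Big)^{1/2}+C\sqrt{|\mathcal K|/n}\Big].$$
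This replaces Lemma 6.2 in the preceding proof, and every $\alpha<1$ is now allowed. $\square$

### 6.3. Upper bounds in Theorems 3.1 and 3.2

Write $\Lambda=\log n$ and $T=n^\alpha$ with $0<\alpha\le1$. Let $t$ be as in (9).

**Lemma 6.3.** *If $\alpha>1/(2\beta)$, then, uniformly on $\Sigma_\beta(L)$,*
$$\int_0^\infty\min\{|S-S^{(T)}|,2t\}^2\le C/n .$$

*Proof.* For $\beta=1$, (8) bounds the integral by $2t\|S-S^{(T)}\|_1\le C\Lambda^4n^{-1/2-\alpha}$.

Let $\beta>1$ and $x_0=\Lambda^{-8}$. The interval $[0,x_0]$ contributes at most $4/n$. Let $P$ be the projection of $S_+$ on the first $m=\lceil n^{1/\beta}\rceil$ Laguerre functions. Then $\|S-P\|_+^2\le L/n$ and $\|P\|_+^2\le\mathbb EX\le C$. By (6),
$$\int_0^\infty x^j[(D+1)^jP]^2\le C(2m)^j,\qquad\text{so that}\qquad\int_{x_0/4}^\infty(D^jP)^2\le C_j(m/x_0)^j .$$

Take a smooth function $0\le\zeta\le1$ that equals 0 on $(-\infty,x_0/4]$ and 1 on $[x_0/2,\infty)$, with $|D^j\zeta|\le C_jx_0^{-j}$. Write
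$$S=\zeta P+\zeta(S-P)+(1-\zeta)S .$$
We apply the map $u\mapsto u-K_T\star u$ to each term. Its Fourier multiplier lies in $[0,1]$ and vanishes on $[-T/2,T/2]$. For any integer $p\ge1$:

- The first term gives a norm of at most $(2/T)^p\|D^p(\zeta P)\|\le C_p\big(\sqrt m/(Tx_0)\big)^p$.
- The second gives a norm of at most $\sqrt{L/n}$.
- At a point $x\ge x_0$, the third gives a value of modulus at most $\int_{x/2}^\infty|K_T|\le C_p(Tx)^{-p}$.

Since $Tx_0/\sqrt m$ grows at least like a positive power of $n$, a large $p$ completes the proof. $\square$

• *Reduction to a convenient centre.* Fix $\lambda$ with $\int e^{-\lambda y}w(y)\,dy<\infty$. By truncation, mollification and normalization, $g_0$ can be approximated in $\|\cdot\|_w$ by a density $g_1\in C_c^\infty(0,\infty)$. For small $b,b'>0$, consider
$$g_2=\frac{g_1+be_\lambda+b'e_{2\lambda}}{1+b+b'}.$$
For $\xi>0$, the numbers $e_\lambda^*(\xi)$ and $e_{2\lambda}^*(\xi)$ are linearly independent over $\mathbb R$. The equation $g_2^*(\xi)=0$ therefore determines $(b,b')$ as a smooth function of $\xi$. A smooth curve has planar measure zero, so $g_2^*$ has no real zero for almost every $(b,b')$.

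At the cost of an arbitrarily small decrease of $\delta$, we may replace $g_0$ by $g_2$. Then $g_0$ has finite mean, $g_0^*$ has no real zero, and $-i\xi g_0^*(\xi)$ has a positive limit as $\xi\to\infty$.

• *The noise belongs to the ball.* Fix $0<\delta_1<\delta$ and define $g_n$ by (10), with
$$\eta=\delta_1\sqrt{\frac\pi{\lambda\log T}}.$$
Let $\bar e$ be the density in square brackets in (10), and let $q_n=q\star\bar e$. We have $q^*(\xi)=(1-i\xi/\lambda)^{-1/2}$ and, for $\xi>0$,
$$|\bar e^*(\xi)|\le\min\big\{1,\ T/\xi+\Lambda^{-1}\min(1,n/\xi)\big\}.$$
Plancherel's identity gives $\|q_n\|^2\le(\lambda/\pi)\log T+C$. For $y\ge y_0>0$ and large $n$,
$$q_n(y)\le q(y/2)+\bar e(y/2)\le C(y_0)e^{-\lambda y/2}.$$
Therefore $\|q_n\|_w^2\le w(y_0)\|q_n\|^2+C(y_0)$. Since $w(y_0)\to1$ as $y_0\to0$, we obtain $\limsup\eta\|q_n\|_w\le\delta_1$. As $\eta\to0$, it follows that $g_n\in\mathcal G(g_0,\delta)$ for large $n$. The means of the $g_n$ are bounded.

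• *Lower bounds on $|g_n^*|$.* The arguments of $g_0^*(\xi)$ and $q^*(\xi)$ tend to $\pi/2$ and $\pi/4$. Fix $A\ge1$ beyond which they differ by less than $\pi/3$, and take $n$ large.

On $[0,A]$ we have $|g_n^*|\ge c$. On $[A,\Lambda^4]$, $\bar e^*\to1$ uniformly, so $g_0^*$ and $q_n^*$ make an acute angle. Hence $|g_n^*|\ge\eta|q_n^*|\ge c\eta\xi^{-1/2}$ there.

On $[\Lambda^4,n]$,
$$|\bar e^*|\ge\operatorname{Re}\bar e^*\ge\max\Big\{\frac1{1+\xi^2/T^2},\frac1{2\Lambda}\Big\},$$
so $|g_0^*|/(\eta|q_n^*|)\le C\Lambda^{3/2}\xi^{-1/2}\le C\Lambda^{-1/2}$. Uniformly on this last interval,
$$|g_n^*(\xi)|=(1+o(1))\,\eta\sqrt{\lambda/\xi}\,|\bar e^*(\xi)|\ge c\Lambda^{-3/2}\xi^{-1/2}. \tag{16}$$

We insert these bounds in (7). Uniformly on $\Sigma_\beta(L)$,
$$n\,\mathbb E\|\widehat S^{(T)}-S^{(T)}\|^2\le C\Lambda\log\Lambda+\frac{1+o(1)}{\pi\eta^2\lambda}\int_1^T\Big(1+\frac{\xi^2}{T^2}\Big)^2\frac{d\xi}\xi=(1+o(1))\frac{\alpha^2\Lambda^2}{\pi^2\delta_1^2}. \tag{17}$$
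Taking $\alpha=1$, using (8) and letting $\delta_1\uparrow\delta$ completes the proof of Theorem 3.2.

• *The thresholded term.* Now let $1/(2\beta)<\alpha<1$. Write $\widehat S^{(n)}-\widehat S^{(T)}=\Delta+U$, where $\Delta=S^{(n)}-S^{(T)}$ and
$$U(x)=\frac1n\sum_j\big(\kappa(x-Z_j)-\mathbb E\kappa(x-Z_j)\big),\qquad\kappa^*(\xi)=\frac{K^*(\xi/n)-K^*(\xi/T)}{i\xi g_n^*(\xi)}.$$
The function $\kappa^*$ is supported in $T/2\le|\xi|\le n$. By (16), $\|\kappa\|^2\le C\Lambda^4$ and $\|\kappa\|_\infty^2\le Cn\Lambda^3$. The density $h$ of $Z$ satisfies $\|h\|\le\|g_n\|\le C$. Expanding the fourth moment and using Young's inequality, we get
$$\int\mathbb EU^4\le\frac3{n^2}\|\kappa^2\star h\|^2+\frac{16}{n^3}\int\kappa^4\le\frac3{n^2}\|\kappa\|^4\|h\|^2+\frac{16}{n^3}\|\kappa\|_\infty^2\|\kappa\|^2\le\frac{C\Lambda^8}{n^2}.$$
Hence $\int\mathbb E(|U|-t)_+^2\le t^{-2}\int\mathbb EU^4\le C/n$.

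If $|U|\le t$, then $\operatorname{soft}_t(\Delta+U)$ lies between 0 and $\Delta$, at distance at most $2t$ from $\Delta$. Since $\operatorname{soft}_t$ is 1-Lipschitz, in all cases
$$|\operatorname{soft}_t(\Delta+U)-\Delta|\le\min\{|\Delta|,2t\}+(|U|-t)_+ .$$
It follows that, pointwise,
$$|\widetilde S-S|\le|\widehat S^{(T)}-S^{(T)}|+\min\{|S-S^{(T)}|,2t\}+(|U|-t)_++2|S-S^{(n)}| .$$
By Lemma 6.3, the bound on $U$ and (8), each of the last three terms has mean squared norm $O(1/n)$ on $\mathbb R^+$. By (17) and Minkowski's inequality,
$$\limsup\frac{nR_n(g_n)}{\Lambda^2}\le\frac{\alpha^2}{\pi^2\delta_1^2}.$$
Letting $\alpha\downarrow1/(2\beta)$ and $\delta_1\uparrow\delta$ completes the proof of Theorem 3.1. $\square$

### 6.4. Proof of Theorem 4.1

Part a) follows from Theorem 3.1 with $g_0=g$, on letting $\delta\to0$.

• *Necessity in b).* Let $g\in\mathcal G$. The density $g\star f_0$ is continuous, so some window fits $g$. By Lemma 6.1, $\sum_kI_k(g)<\infty$. Take $\alpha=1/(4\beta)$, $n_j=2^{2^j}$, and the disjoint sets $\mathcal K_j=\{k:n_{j-1}^\alpha<k\le n_j^\alpha\}$. By (13) and Lemma 6.2, for large $j$,
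$$\frac{(\log n_j)^2}{n_jR_{n_j}(g)}\le C\Big(\sum_{k\in\mathcal K_j}I_k(g)+n_j^{-1/8}\Big).$$
The right side is summable in $j$. So (11) implies $\sum_j1/\omega(2^j\log2)<\infty$, which is equivalent to the convergence of the integral.

It remains to prove c). Applied to an exponential density in $\mathcal G$, it gives sufficiency in b). The perturbation is a chirp, a continuous analogue of the Hardy–Littlewood series (Zygmund, 1959, Chapter V).

• *Construction.* For $t\ge2$ define
$$\rho(t)=\frac1{t^2}+\int_{t-1}^t\frac{ds}{s\,\omega(s)},\qquad E(t)=\int_t^\infty\rho,\qquad A=E^{1/4},\qquad d=\rho E^{-1/2}.$$
We have $\rho(t)\ge\max\{t^{-2},1/(t\omega(t))\}$ and $E(t)\ge1/t$. Also $\rho+|\rho'|\le C/t$ almost everywhere. It follows that $A$ and $d$ are bounded and Lipschitz. Moreover $A$ decreases to 0, $d$ is integrable, and $A^2d=\rho$.

Put
$$y(t)=1+\int_2^td(s)\,ds,\qquad\vartheta(t)=\int_2^te^sd(s)\,ds .$$
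Define $u$ by $u(y(t))=A(t)\sin\vartheta(t)$ on $[1,y(\infty))$, and $u=0$ elsewhere. This function is continuous and compactly supported.

• *Fourier transform.* With $\Phi_\pm(t)=\xi y(t)\pm\vartheta(t)$, we have
$$u^*(\xi)=\frac1{2i}\int_2^\infty A(t)d(t)\big(e^{i\Phi_+}-e^{i\Phi_-}\big)\,dt,\qquad\Phi_\pm'(t)=d(t)(\xi\pm e^t).$$
Consider an interval on which $|\xi\pm e^t|\ge b>0$. There $A/(\xi\pm e^t)$ is a product of two monotone functions, and its supremum and total variation are at most $C/b$. Integration by parts bounds the corresponding integral by $C/b$.

Let $\xi$ be large, $t_0=\log\xi$ and $r=\xi^{-2/5}$. The term in $\Phi_+$ is thus $O(1/\xi)$, and the term in $\Phi_-$ contributes $O(1/(\xi r))$ outside $[t_0-r,t_0+r]$. On that interval,
$$A(t)d(t)=A(t_0)d(t_0)+O(r),\qquad\Phi_-(t)=\Phi_-(t_0)-\tfrac12\xi d(t_0)(t-t_0)^2+O(\xi r^3).$$
These approximations cost $O(r^2+\xi r^4)$. Extending the resulting Fresnel integral to $\mathbb R$ costs $O(1/(\xi r))$. All the errors are $O(\xi^{-3/5})$, so
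$$|u^*(\xi)|=\sqrt{\frac{\pi\rho(\log\xi)}{2\xi}}+O(\xi^{-3/5}). \tag{18}$$

• *Conclusion.* Let $g=(g_0+\sigma u)/(1+\sigma\int u)$. For small $\sigma>0$, this is a density, continuous on $\mathbb R^+$, with $|g-g_0|\le\varepsilon g_0$.

Since $1/g_0^*$ is a polynomial, $u^*/g_0^*$ is the Fourier transform of a nonzero real distribution supported in $[1,y(\infty)]$. This distribution is not even. Hence the real-analytic function $\operatorname{Im}(u^*/g_0^*)$ is not identically zero, and it has countably many zeros at most. Excluding countably many $\sigma$, we ensure that $g^*$ has no real zero.

The main term in (18) dominates both the error and $g_0^*(\xi)=O(1/\xi)$. For large $\xi$, therefore,
$$|g^*(\xi)|^2\ge\frac c{\xi\,\log\xi\ \omega(\log\xi)}.$$
Proposition 2.2 with $T=n$ and Lemma 2.1 a) now give (11). $\square$

### 6.5. Proof of Theorem 4.2

• *A random noise density.* Choose $\theta\in(\gamma,1)$, $0<b<1/(2p)$, and $a$ with
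$$\gamma b<2a-1<\theta b .$$
Then $1/2<a<3/4$. Let $\psi$ be a $C^\infty$ density supported in $[0,1/4]$, and put $\psi_j=2^j\psi(2^j\cdot)$ and $y_j=2^{bj}$. With $U_j,U_j'$ independent and uniform on $[1,2]$, define
$$G=\sum_{j\ge0}2^{-aj}\big[U_j\psi_j(\cdot-y_j)+U_j'\psi_j(\cdot-y_j-2^{-j})\big],\qquad g=G\Big/\int G .$$
The sum is locally finite, so $g$ is smooth. Its $j$-th term has norm $O(2^{(1/2-a+\gamma b/2)j})$ in $\mathbb L^2((1+y)^\gamma dy)$ and $p$-th moment $O(2^{(pb-a)j})$. Both bounds are summable. In particular, $G^*$ is Lipschitz with a deterministic constant.

Let $\xi\in B_j:=[2^j,2^{j+1}]$. The $j$-th term of $G^*(\xi)$ is
$$2^{-aj}\psi^*(2^{-j}\xi)\,e^{i\xi y_j}\big(U_j+U_j'e^{i2^{-j}\xi}\big).$$
Here $|\psi^*(2^{-j}\xi)|\ge\cos(1/2)$ and $\sin(2^{-j}\xi)\ge\sin1$. So this term has a planar density bounded by $C2^{2aj}$, and it is independent of the other terms. Hence
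$$\mathbb P(|G^*(\xi)|\le x)\le C2^{2aj}x^2 .$$
Using a grid of mesh $x\le1$ for the first bound below, and integrating for the second, we obtain
$$\mathbb P\big(\min_{B_j}|G^*|\le x\big)\le C2^{(1+2a)j}x,\qquad\mathbb E\min\{|G^*(\xi)|^{-2},2^{6j}\}\le C(j+1)2^{2aj}.$$

Letting $x\to0$ shows that almost surely $G^*$ has no zero in $B_j$. The same argument with the term $j=0$ applies on each compact subinterval of $(0,1]$. Next we apply the Borel–Cantelli lemma, with $x=2^{-3j}$ in the first bound and with Markov's inequality in the second. We can thus fix a realization for which $g^*$ has no real zero and, for all $j$,
$$\min_{B_j}|g^*|\ge c2^{-3j},\qquad\int_{B_j}|g^*|^{-2}\le C(j+1)^32^{(1+2a)j}. \tag{19}$$

• *An inversion formula.* Let $M_j$ be the Fourier multiplier $\mathbf 1_{|\xi|\in B_j}/g^*$, followed by restriction to $\mathbb R^+$. Define $M_{<J}$ in the same way from $\mathbf 1_{|\xi|<2^J}/g^*$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $\chi_j=\chi(\cdot-2^{\theta bj})$. For $u\in\mathbb L^2(\mathbb R^+)$, extended by zero, set
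$$\mathcal Eu=\sum_{j\ge J}M_j\big[(1-\chi_j)(g\star u)\big].$$

Since $u$ is supported in $\mathbb R^+$, only the terms of $G$ with index at most $\theta j+1/b$ contribute to $(1-\chi_j)(g\star u)$. For every $k\ge0$, the $k$-th derivative of their sum has $\mathbb L^1$ norm at most $C_k2^{k\theta j}$. By Young's inequality and (19),
$$\big\|M_j[(1-\chi_j)(g\star u)]\big\|_+\le C_k2^{3j-k(1-\theta)j}\|u\| .$$
Choose $k\ge4/(1-\theta)$, and then $J$ so large that $\mathcal E$ has operator norm at most $1/2$. As $S_+=M_{<J}W+\sum_{j\ge J}M_jW$, we get
$$S_+=(\mathrm{Id}-\mathcal E)^{-1}\Big[M_{<J}W+\sum_{j\ge J}M_j(\chi_jW)\Big].$$
We define $\widehat S$ by replacing $W$ with $\widehat W$ in this formula.

• *The variance.* By (12), $\mathbb E\|M_{<J}(\widehat W-W)\|_+^2\le C\,\mathbb E[Z]/n$.

The Fourier transform of $\chi_j(\widehat W-W)$ is the centred empirical mean of the variables $\int_0^{Z_i}\chi_j(z)e^{i\xi z}dz$. By integration by parts, their modulus is at most $2|\xi|^{-1}\mathbf 1_{Z_i>2^{\theta bj}}$. Markov's inequality and (19) give
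$$\mathbb E\big\|M_j[\chi_j(\widehat W-W)]\big\|_+^2\le\frac{C\,\mathbb P(Z>2^{\theta bj})}n\int_{B_j}\frac{d\xi}{\xi^2|g^*|^2}\le\frac{C\,\mathbb EZ}n(j+1)^32^{(2a-1-\theta b)j}.$$
The square roots of these bounds are summable, because $2a-1<\theta b$. So the series defining $\widehat S$ converges almost surely and in mean square, and $\widehat S$ is unbiased. Minkowski's inequality gives $\mathbb E\|\widehat S-S\|_+^2\le C\,\mathbb E[Z]/n$. $\square$

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. Dover, New York.

Barnes, L. P., Chen, W.-N., and Özgür, A. (2020). Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 1(3):645–659.

Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.*, 47:273–296.

Dattner, I., Goldenshluger, A., and Juditsky, A. (2011). On deconvolution of distribution functions. *Ann. Statist.*, 39(5):2477–2501.

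Dedecker, J., Fischer, A., and Michel, B. (2015). Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. *Electron. J. Stat.*, 9:234–265.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455.

Fichtenberger, H., Henzinger, M., and Upadhyay, J. (2023). Constant matters: fine-grained error bound on differentially private continual observation. In *Proc. ICML*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. *Ann. Statist.*, 36(5):2110–2134.

Henzinger, M., Upadhyay, J., and Upadhyay, S. (2023). Almost tight error bounds on differentially private continual counting. In *Proc. SODA*. arXiv:2211.05006.

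Li, C. and Miklau, G. (2013). Optimal error of query sets under the differentially-private matrix mechanism. In *Proc. ICDT*.

Liu, Y., Chang, X., and Hu, Q. (2026). Sharp critical rates for locally private distribution estimation. Preprint, arXiv:2611.01289.

Mabon, G. (2016). Adaptive deconvolution on the nonnegative real line. Preprint, hal-01076927v3.

Söhl, J. and Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. *Electron. J. Stat.*, 6:2486–2518.

Zygmund, A. (1959). *Trigonometric Series*, volume I. Cambridge University Press, second edition.
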